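# A Projection Proof of the Oracle Property for Sparse Pairwise Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The APLES estimator of Hui, Müller and Welsh (2018) selects fixed effects in multivariate mixed models by penalizing a quadratic approximation to the pairwise likelihood. Its main guarantee is an oracle property in fixed dimension. We give a short proof that compares the objective function at the estimator with its values at two orthogonal projections onto the true model. The proof needs no preliminary rate for the penalized estimator, no derivative or subgradient of the penalty, and no convergence theorem for minimizers.

The original statement requires two repairs, and examples show that it fails if either is omitted. First, the bivariate fits must be regular: we take consistent roots and assume nonsingular bivariate information. Second, the limiting covariance is the inverse Godambe information of the true submodel, which need not be the inverse of a block of the full Godambe matrix. Otherwise we use the original conditions, with a wider range of tuning parameters. The same argument gives consistency of the associated information criterion.

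**Keywords:** adaptive LASSO, composite likelihood, exact penalty, Godambe information, mixed models, variable selection

## 1 Introduction

Panel surveys often record several outcomes on each participant at each visit, such as the items of a mental health questionnaire. Multivariate generalized linear mixed models (GLMMs) describe these outcomes jointly, but their likelihood involves a high-dimensional integral. Fieuws and Verbeke (2006) avoid the integral by fitting the responses two at a time. Hui, Müller and Welsh (2018), henceforth HMW, turn such fits into a selection method called Approximate Pairwise Likelihood Estimation and Shrinkage (APLES). Their Theorem 1 says that APLES removes the null fixed effects and estimates the remaining parameters as well as pairwise likelihood would if the true model were known.

There are two standard routes to such a result. Zou (2006) and Zou and Li (2008) find the limit of a rescaled objective function, apply an epi-convergence theorem to its minimizer, and then obtain exact zeros from the optimality conditions. HMW describe their proof as similar to that of Zou and Li; we rely on this description, not having seen their supplement.

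The second route, due to Fan and Li (2001), has three stages. It establishes a rate for the penalized estimator, differentiates in the null coordinates to obtain sparsity, and solves the score equations in the other coordinates. Wang and Leng (2007) use it for quadratic approximations. The shortest version we know is that of Suzuki and Yoshida (2018, Theorems 1–3), who treat coordinatewise penalties and assume the behavior of the initial estimator. In related work, Poignard (2016) studies the adaptive sparse group LASSO for convex losses, and Amann and Schneider (2018) derive finite sample bounds from the optimality conditions of the adaptive LASSO.

In this article, we replace the three stages by two deterministic inequalities. Setting the null coordinates of the estimator to zero changes the loss by a cross term, and controlling that term is what calls for a preliminary rate. If we instead project onto the true model *in the inner product defined by the loss*, the cross term vanishes. A comparison of objective values then gives exact sparsity, wherever the estimator may lie. A second comparison places the estimator next to the unpenalized fit of the true model. Individual and group penalties are handled together, since neither is differentiated.

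The first comparison is a form of the exact penalty argument in optimization (Clarke, 1983, Proposition 2.4.3). Splitting a penalty into active and inactive parts is familiar (e.g., Lee et al., 2013), as is comparing a minimizer with an oracle fit (see Yüzbaşı, 2026, for a recent instance). Our contribution is to combine these devices so that the rate calculation and the optimality conditions both become unnecessary.

In summary, working in fixed dimension under HMW's conditions and with regular bivariate fits: 1) we prove the oracle property, with the covariance of the oracle pairwise likelihood estimator; 2) we deduce HMW's theorem on tuning parameter selection from the same inequality; 3) we show that their printed covariance formula is incorrect in general, and that regularity of the bivariate fits cannot be omitted. The complete proof of the oracle property is Section A of the Supplementary Material below.

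## 2 Multivariate GLMMs

Let $y_{ijk}$ be response $k=1,\ldots,K$ of individual $i=1,\ldots,n$ at visit $j=1,\ldots,n_i$. Given random effects $(b_{i1},\ldots,b_{iK})\sim\mathcal N(0,\Sigma)$, the responses are independent and follow an exponential family with dispersions $\phi_k$ and linear predictors $x_{ij}^T\beta_k+z_{ij}^Tb_{ik}$. Here $\beta_k=(\beta_{k1},\ldots,\beta_{kp_f})^T$, and $\beta_{k1}$ is an intercept. The vector $\Psi\in\mathbb R^q$ collects all unknown parameters, including any ordinal cutoffs, and has true value $\Psi^0$. Individuals, together with their covariates, are independent and identically distributed, and $q$ is fixed.

For $r<s$, let $\Psi_{rs}$ be the subvector governing responses $r$ and $s$. Write $L_{rs}(\Psi_{rs})$ for their bivariate log-likelihood, summed over individuals, and put $H_{rs}=-\nabla^2L_{rs}$. The pairwise log-likelihood is $\ell_{\rm PL}=\sum_{r<s}L_{rs}$. In sums over pairs, vectors and matrices are padded with zeros to dimension $q$.

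## 3 The APLES Estimator

Given bivariate maximum likelihood estimates $\tilde\Psi_{rs}$, the approximate pairwise likelihood is
$$\ell_{\rm APL}(\Psi)=-\frac12\sum_{r<s}(\Psi_{rs}-\tilde\Psi_{rs})^TH_{rs}(\tilde\Psi_{rs})(\Psi_{rs}-\tilde\Psi_{rs}).$$
Define
$$A=\frac1n\sum_{r<s}H_{rs}(\tilde\Psi_{rs}),\qquad \tilde\Psi=(nA)^{-1}\sum_{r<s}H_{rs}(\tilde\Psi_{rs})\tilde\Psi_{rs},$$
so that $\tilde\Psi$ is HMW's weighted mean estimator. Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^TAx$. Completing the square gives
$$-2\ell_{\rm APL}(\Psi)=n\|\Psi-\tilde\Psi\|_A^2+\text{constant}.\tag{1}$$

Let $\mathcal G$ consist of the following sets of coordinates, for $d=2,\ldots,p_f$: each singleton $\{\beta_{kd}\}$, and each group $\{\beta_{1d},\ldots,\beta_{Kd}\}$. By (1), HMW's definition can be written as follows.

**Definition 1.** *For $\lambda>0$, the APLES estimator $\hat\Psi$ minimizes*
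$$F(\Psi)=\frac12\|\Psi-\tilde\Psi\|_A^2+\lambda\sum_{g\in\mathcal G}\frac{\|\Psi_g\|}{\|\tilde\Psi_g\|^2}.\tag{2}$$

A zero denominator is read as an infinite weight, with $\infty\cdot0=0$. We minimize over $\mathbb R^q$, as HMW's algorithm does. When $A$ is positive definite, $F$ is lower semicontinuous, coercive and strictly convex on its domain, so $\hat\Psi$ exists and is unique. Lemma 1 shows that this event has probability tending to one. Off it, the estimators may be defined arbitrarily.

## 4 Theoretical Properties

### 4.1 Oracle Property

Write $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_2$ contains the penalized coefficients whose true value is zero. Other vectors and matrices are partitioned in the same way. HMW's conditions are as follows.

**(C1)** The fixed point $\Psi^0$ is interior to the parameter space $\Omega$, and the model is identifiable there.

**(C2)** Each bivariate density has support not depending on the parameter, and its logarithm is three times differentiable in the parameter.

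**(C3)** At $\Psi^0$, one individual's contribution to $\ell_{\rm PL}$ has a score with mean zero and covariance $\mathcal J$, and has expected negative Hessian $\mathcal I$. Both matrices are finite and positive definite.

**(C4)** Near $\Psi^0$, the third derivatives of one individual's bivariate log-likelihoods are dominated by a square integrable random variable.

**(C5)** $n^{1/2}\lambda\to0$ and $n\lambda\to\infty$.

HMW refer to *the* maximizer of each bivariate likelihood, which presupposes that each pair can be fitted separately. We make this explicit.

**(C0)** Each bivariate model is regular at $\Psi^0$: one individual's score has mean zero and finite variance, and the expected negative Hessian $\mathcal I^{(rs)}$ is finite and positive definite. The estimate $\tilde\Psi_{rs}$ is taken to be the consistent root of the bivariate score equation.

We prove that this root exists and is a local maximizer. It is the global maximizer whenever the latter is consistent. Apart from the choice of root, (C0) adds only the nonsingularity of $\mathcal I^{(rs)}$ to (C1)–(C4). Even this is automatic if $K=2$ or if the model is a Gaussian linear mixed model (Section C.1). Section 5.2 shows that it cannot be dropped in general.

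The proof has one probabilistic ingredient, which is a version of the classical likelihood expansion (Cramér, 1946).

**Lemma 1.** *Under (C0)–(C4), the consistent roots exist and are locally unique with probability tending to one. Moreover, $A\xrightarrow{p}\mathcal I$ and*
$$n^{1/2}A(\tilde\Psi-\Psi^0)=n^{-1/2}\nabla\ell_{\rm PL}(\Psi^0)+o_p(1)\xrightarrow{d}\mathcal N(0,\mathcal J).$$

The penalty is dealt with by the following deterministic fact.

**Lemma 2.** *Equip $\mathbb R^q$ with the norm $\|\cdot\|_A$, for a positive definite $A$. Let $\Pi$ be the orthogonal projection onto a subspace $V$, and put $d(x)=\|x-\Pi x\|_A$. Suppose $\hat x$ minimizes*
$$F(x)=\tfrac12\|x-z\|_A^2+P_1(x)+P_2(x),$$
*where $P_1$ is $\epsilon$-Lipschitz, $P_2$ vanishes on $V$, and $P_2(x)\ge Md(x)$ for all $x$. Both $P_2$ and $M$ may be infinite. If $M>\epsilon+d(z)$, then*
$$\hat x\in V\qquad\text{and}\qquad\|\hat x-\Pi z\|_A\le2\epsilon.$$

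We apply Lemma 2 with $V$ the true model and $z=\tilde\Psi$. Then $\epsilon$ is of order $\lambda$, $d(z)$ is of order $n^{-1/2}$, and the adaptive weights make $M$ at least of order $n\lambda$. This yields the main result.

**Theorem 1.** *Assume (C0)–(C4), and let $n^{1/2}\lambda\to0$ and $n^{3/2}\lambda\to\infty$, as holds under (C5). Then the APLES estimator satisfies:*

*(a) Asymptotic normality:* $\;n^{1/2}(\hat\Psi_1-\Psi_1^0)\xrightarrow{d}\mathcal N\big(0,\ \mathcal I_{11}^{-1}\mathcal J_{11}\mathcal I_{11}^{-1}\big)$.

*(b) Selection consistency:* $\;P(\hat\Psi_2=0)\to1$.

In particular, $\hat\Psi$ is consistent. With probability tending to one it therefore retains every non-zero coefficient and lies in $\Omega$, so the theorem also holds when (2) is minimized over $\Omega$. The range of $\lambda$ is the one found by Zou (2006) for weights with exponent two in linear regression.

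The covariance in (a) is the inverse Godambe information of the pairwise likelihood for the true submodel (see Varin et al., 2011). This is the oracle property that HMW describe in words. Their displayed formula instead uses $(G_{11})^{-1}$, where $G=\mathcal I\mathcal J^{-1}\mathcal I$. Block inversion of $\mathcal J$ gives
$$G_{11}=\mathcal I_{11}\mathcal J_{11}^{-1}\mathcal I_{11}+D^T(\mathcal J_{22}-\mathcal J_{21}\mathcal J_{11}^{-1}\mathcal J_{12})^{-1}D,\qquad D=\mathcal I_{21}-\mathcal J_{21}\mathcal J_{11}^{-1}\mathcal I_{11}.$$
Thus Theorem 1 proves the printed formula when $D=0$, for instance when $\mathcal I=\mathcal J$. When $D\neq0$, that formula understates the variance of some linear combination of the estimates.

### 4.2 Tuning Parameter Selection

Adapting Hui et al. (2015), HMW choose $\lambda$ by minimizing
$${\rm ERIC}(\lambda)=-2\ell_{\rm APL}(\hat\Psi_\lambda)+\hat p(\lambda)\log(1/\lambda),$$
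where $\hat p(\lambda)$ counts the non-zero penalized coefficients of the estimator $\hat\Psi_\lambda$. Because Lemma 2 does not require $\hat\Psi_\lambda$ to be near $\Psi^0$, it excludes false positives for all $\lambda\ge n^{-1/2}$ at once. This also gives a short proof of their second theorem.

**Theorem 2.** *Assume (C0)–(C4). Let $\hat\lambda>0$ satisfy $\hat\lambda=O_p(1)$ and ${\rm ERIC}(\hat\lambda)\le{\rm ERIC}(n^{-1/2})$. Then, with probability tending to one, the non-zero penalized coefficients of $\hat\Psi_{\hat\lambda}$ are exactly those of $\Psi^0$.*

HMW minimize over a path ending at a bounded $\lambda_{\max}$ where all penalized coefficients vanish. The criterion is constant beyond that point, so their choice is covered.

## 5 Examples

### 5.1 Gaussian Responses: The Limiting Covariance

Take $K=3$ Gaussian responses, two visits, random intercepts, and $x_{ij}=(1,x_i)^T$ with $x_i=\pm1$ equally likely. Let the true intercepts equal one and the true slopes equal $(1,0,0)$. Set $\phi_k=1/2$ and $\Sigma=C-I_3/4$, where
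$$C=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&1\end{pmatrix}.$$
Conditions (C0)–(C4) hold. Under (C5), the asymptotic variance for the non-zero slope is $39/49$, whereas the printed formula gives $3/4$. The calculation is in Section C.2.

### 5.2 Binary Responses: The Bivariate Fits

Take $K=3$ logistic responses, one visit, random intercepts, and $x_{i1}=(1,x_i)^T$ with $x_i\in\{0,1\}$ equally likely. Each bivariate model has seven parameters but only six free probabilities, so its information is singular. Nevertheless, the three pairs together can identify all twelve parameters locally.

Section C.3 gives a point $\Psi^0$ and a neighborhood $\Omega$ for which (C1)–(C4) hold. It then constructs consistent global maximizers $\tilde\Psi_{rs}$ for which $n^{1/2}\|\hat\Psi-\Psi^0\|\xrightarrow{p}\infty$ under (C5). Some condition on the bivariate fits is therefore unavoidable.

## 6 Discussion

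The oracle property of APLES comes down to the inequality $M>\epsilon+d(z)$. It says that the penalty on the null coefficients is steeper than the combined pull of the other penalty terms and the sampling error. The mixed model enters only through Lemma 1, so the argument applies to other quadratic approximations with the same limiting behavior.

Our results, like HMW's, concern a fixed dimension and a fixed true parameter, and we claim no uniformity over coefficients that approach zero. In practice, standard errors based on Theorem 1 should be computed by restricting $\mathcal I$ and $\mathcal J$ to the selected model before forming the sandwich.

## Supplementary Material

### A Proof of the Oracle Property

**Proof of Lemma 1.** Fix a pair. Write $L$, $H$ and $\psi^0$ for $L_{rs}$, $H_{rs}$ and $\Psi^0_{rs}$. By (C0), $\nabla L(\psi^0)=O_p(n^{1/2})$ and $H(\psi^0)/n\xrightarrow{p}\mathcal I^{(rs)}$, which is positive definite. By (C4) and the law of large numbers, there are therefore constants $c_1,c_2>0$ and a fixed closed ball $B$ centered at $\psi^0$ such that, with probability tending to one,
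$$\|H(\psi)-H(\psi')\|\le c_1n\|\psi-\psi'\|,\qquad H(\psi)\succeq c_2nI\qquad(\psi,\psi'\in B).\tag{3}$$

On this event $L$ is strictly concave on $B$, and its maximizer $\tilde\psi=\psi^0+\delta$ over $B$ satisfies
$$0\le L(\tilde\psi)-L(\psi^0)\le\|\nabla L(\psi^0)\|\,\|\delta\|-\tfrac12c_2n\|\delta\|^2.$$
Hence $\delta=O_p(n^{-1/2})$. With probability tending to one, $\tilde\psi$ is then interior to $B$ and is the only root there, so it is $\tilde\Psi_{rs}$.

By (3), $H(\tilde\psi)/n\xrightarrow{p}\mathcal I^{(rs)}$ and
$$\nabla L(\psi^0)=\int_0^1H(\psi^0+t\delta)\,\delta\,dt=H(\tilde\psi)\delta+O_p(n\|\delta\|^2).\tag{4}$$
Summing over pairs gives $A\xrightarrow{p}\mathcal I$ and $\nabla\ell_{\rm PL}(\Psi^0)=nA(\tilde\Psi-\Psi^0)+O_p(1)$. The central limit theorem and (C3) finish the proof. ∎

**Proof of Lemma 2.** Since $\hat x-\Pi\hat x$ is orthogonal to $V$,
$$\tfrac12\|\hat x-z\|_A^2-\tfrac12\|\Pi\hat x-z\|_A^2=\tfrac12d(\hat x)^2-(\hat x-\Pi\hat x)^TA(z-\Pi z)\ge-d(z)\,d(\hat x).$$
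Therefore
$$0\ge F(\hat x)-F(\Pi\hat x)\ge\{M-\epsilon-d(z)\}\,d(\hat x),$$
which forces $\hat x\in V$. Now $P_2$ vanishes at both $\hat x$ and $\Pi z$, so Pythagoras' theorem gives
$$0\ge F(\hat x)-F(\Pi z)\ge\tfrac12\|\hat x-\Pi z\|_A^2-\epsilon\|\hat x-\Pi z\|_A.$$
This is the required bound. ∎

**Proof of Theorem 1.** Work on the event that $A$ is positive definite, and let $a^2$ and $b^2$ be its smallest and largest eigenvalues. Put
$$V=\{\Psi:\Psi_2=0\},\qquad\Delta=\|\tilde\Psi-\Psi^0\|,\qquad W=\sum_{g\in\mathcal G:\ \Psi_g^0\ne0}\|\tilde\Psi_g\|^{-2}.$$
By Lemma 1, $\Delta=O_p(n^{-1/2})$, while $a^{-1}$, $b$ and $W$ are $O_p(1)$.

Split the penalty in (2) into $P_1$, the terms with $\Psi^0_g\ne0$, and $P_2$, the terms with $\Psi_g^0=0$. We identify the three quantities in Lemma 2, taking $z=\tilde\Psi$.

- By the triangle inequality, $P_1$ is Lipschitz for $\|\cdot\|_A$ with constant $\epsilon=\lambda W/a$.
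- Every term of $P_2$ vanishes on $V$ and has $\|\tilde\Psi_g\|\le\Delta$. Each coordinate of $\Psi_2$ occurs in $P_2$ as a singleton, so $P_2(\Psi)\ge\lambda\Delta^{-2}\|\Psi_2\|$. Since $d(\Psi)\le b\|\Psi_2\|$, we may take $M=\lambda/(b\Delta^2)$.
- Since $\Psi^0\in V$, we have $d(\tilde\Psi)\le b\Delta$.

Lemma 2 thus applies whenever
$$\frac{bW\Delta^2}{a}+\frac{b^2\Delta^3}{\lambda}<1.\tag{5}$$
The left side is $O_p(n^{-1})+O_p(n^{-3/2}\lambda^{-1})=o_p(1)$. Hence $P(\hat\Psi\in V)\to1$, which is (b).

Lemma 2 also gives $\hat\Psi=\Psi^*+O_p(\lambda)=\Psi^*+o_p(n^{-1/2})$, where $\Psi^*=\Pi\tilde\Psi$. The normal equations for this projection are
$$A_{11}(\Psi_1^*-\Psi_1^0)=\{A(\tilde\Psi-\Psi^0)\}_1.$$
Lemma 1 and Slutsky's theorem now give (a). ∎

*Remark.* Nonsingularity of $\mathcal I^{(rs)}$ was used only to locate the bivariate roots. If it fails, the limits in Lemma 1 and both theorems remain valid for any roots with error $o_p(n^{-1/4})$, because the remainder in (4) is then $o_p(n^{1/2})$.

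### B Proof of Theorem 2

As HMW do, we compare with a reference value of the tuning parameter; ours is $\lambda_1=n^{-1/2}$. By (1), the criterion equals, up to a term free of $\lambda$,
$$\mathcal E(\lambda)=n\|\hat\Psi_\lambda-\tilde\Psi\|_A^2+\hat p(\lambda)\log(1/\lambda).$$
Let $p_0$ be the number of truly non-zero penalized coefficients. With probability tending to one, (5) holds at $\lambda_1$, and hence for every $\lambda\ge\lambda_1$. Lemma 2 then gives $\hat p(\lambda_1)\le p_0$ and
$$\|\hat\Psi_{\lambda_1}-\tilde\Psi\|_A\le2\lambda_1W/a+b\Delta=O_p(n^{-1/2}).$$
Consequently,
$$\mathcal E(\hat\lambda)\le\mathcal E(\lambda_1)\le\tfrac12p_0\log n+O_p(1).\tag{6}$$

Since $\hat\lambda=O_p(1)$, (6) implies $\|\hat\Psi_{\hat\lambda}-\tilde\Psi\|_A^2=O_p(n^{-1}\log n)$. Thus $\hat\Psi_{\hat\lambda}$ is consistent, and it retains all $p_0$ true coefficients with probability tending to one. If it also retains a null coefficient, then (5) fails at $\hat\lambda$. In that case $\hat\lambda<\lambda_1$ and $\mathcal E(\hat\lambda)\ge\frac12(p_0+1)\log n$. By (6), this has probability tending to zero. ∎

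### C Details for Condition (C0) and the Examples

This section justifies the two repairs to the statement. It is not used in Sections A and B.

#### C.1 What (C0) Adds

Assume (C1)–(C4), and fix a direction $e\in\mathbb R^q$ and a pair. Let $\Lambda_t$ be one individual's bivariate likelihood ratio for $\Psi^0+te$ against $\Psi^0$. Let $S$ and $-T$ be the first two derivatives of $\log\Lambda_t$ at zero. For small $|t|$, we have $E\Lambda_t\le1$ and
$$\log\Lambda_t\ge tS-t^2T/2-|t|^3Q,$$
with $Q$ integrable. Using $\log x\le x-1$,
$$0\le\log\cosh(tS)\le t^2T/2+|t|^3Q+(\Lambda_t+\Lambda_{-t})/2-1.$$
So $T$ has an integrable negative part. The sum of the variables $T$ over pairs is integrable by (C3), and hence each is integrable.

Taking expectations, dividing by $t^2$ and applying Fatou's lemma gives $ES^2\le ET<\infty$. Finally, $E\log\Lambda_t\le0$ for both signs of $t$ forces $ES=0$. Thus the moment requirements of (C0) hold, and $\mathcal I^{(rs)}$ is positive semidefinite.

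If $K=2$, then $\mathcal I^{(12)}=\mathcal I$ is nonsingular. In a Gaussian linear mixed model, the conditional means and covariances given the covariates are linear in $\Psi$, and a null vector of $\mathcal I^{(rs)}$ leaves those of the pair unchanged almost surely. Padded with zeros, it leaves those of every pair unchanged. It is then a null vector of $\mathcal I$, and so is zero by (C3).

#### C.2 The Gaussian Example

In both examples, each bivariate score is a conditional expectation of the full score. Hence $\mathcal I$ is the cross-covariance of the pairwise and full scores, and $\mathcal J$ is nonsingular whenever $\mathcal I$ is.

In Section 5.1, the average residual over the two visits is $e_i\sim\mathcal N(0,C)$. The difference between visits is $\mathcal N\{0,2\,{\rm diag}(\phi_k)\}$. These two vectors and $x_i$ are independent. Every bivariate model is thus an ordinary Gaussian regression together with an independent sample for the dispersions. Its global maximizer is consistent, and (C0)–(C4) hold.

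Let $R$ be the sum of the padded inverses of the three $2\times2$ principal submatrices of $C$. Its first row is $(7/3,-2/3,0)$. The pairwise score for the slopes is $x_iRe_i$, and the scores for the other parameters depend only on the residuals. Since $Ex_i=0$, the slopes form a separate diagonal block in $\mathcal I$, $\mathcal J$ and $G$. These blocks are $R$, $RCR$ and $C^{-1}$, respectively. The variance in Theorem 1 and the printed variance are therefore
$$\frac{(RCR)_{11}}{R_{11}^2}=\frac{39/9}{49/9}=\frac{39}{49}\qquad\text{and}\qquad\frac1{(C^{-1})_{11}}=\frac34.$$

#### C.3 The Binary Example

**Conditions (C1)–(C4).** Write $\Sigma=(\sigma_{rs})$. The bivariate distributions are parameterized by the twelve numbers
$$p_{kx}=P(y_k=1\mid x),\qquad c_{rsx}={\rm Cov}(y_r,y_s\mid x).$$
We find a point at which the map from $\Psi$ to these numbers has a nonsingular Jacobian.

Let $h$ be the logistic function and $N$ a standard normal variable. Define $\eta(p,\sigma)$ by $Eh(\eta+\sigma^{1/2}N)=p$, and put $m(p,\sigma)=Eh'\{\eta(p,\sigma)+\sigma^{1/2}N\}$. Since $\beta_{k1}+x\beta_{k2}=\eta(p_{kx},\sigma_{kk})$, we may use the $p_{kx}$ and $\Sigma$ as smooth coordinates.

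Fix $p_{k0}=2/3$ and $p_{k1}=3/4$. Taylor expansion at $\sigma=0$ gives
$$m(p,\sigma)=p(1-p)\{1-p(1-p)\sigma+O(\sigma^2)\}.$$
Hence $\rho(\sigma)=\log\{m(3/4,\sigma)/m(2/3,\sigma)\}$ is not constant. Choose $\sigma_0>0$ with $\rho'(\sigma_0)\ne0$. Let $\Sigma^0$ have diagonal entries $\sigma_0$ and small off-diagonal entries $t>0$.

By Gaussian integration by parts, $\partial c_{rsx}/\partial\sigma_{rs}$ is the expected product of $h'$ at the two linear predictors, which is positive. Thus $c_{rsx}/\sigma_{rs}$ extends smoothly to $\sigma_{rs}=0$, with value $m(p_{rx},\sigma_{rr})m(p_{sx},\sigma_{ss})$.

With the $p_{kx}$ fixed, consider the Jacobian of the six functions $\log c_{rs0}$ and $\log(c_{rs1}/c_{rs0})$ with respect to the three $\log\sigma_{rs}$ and the three $\sigma_{kk}$. As $t\to0$, it tends to a block triangular matrix. The diagonal blocks are the identity and the Jacobian of $\{\rho(\sigma_{rr})+\rho(\sigma_{ss})\}_{r<s}$, so the limiting determinant is $\pm2\rho'(\sigma_0)^3\ne0$.

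For small $t$, the pairwise probabilities therefore determine $\Psi$ locally, and $\mathcal I$ is positive definite. The sample space is finite, so (C1)–(C4) hold with $\Omega$ a small neighborhood of $\Psi^0$.

**Failure of the conclusion.** The probability map of each pair has rank six near the truth. For pair $(1,2)$, the parameters giving the true probabilities thus form a smooth curve $\Gamma$ through $\psi^0=\Psi_{12}^0$. At $\psi\in\Gamma$, the kernel of the information $\mathcal I^{(12)}(\psi)$ is the tangent line to $\Gamma$.

This curve contains no line segment. Indeed, $\eta(3/4,\sigma)$ is real analytic for $\sigma>0$ and grows like a positive multiple of $\sigma^{1/2}$, so it is affine on no interval. Along a segment, $\sigma_{11}$ and $\sigma_{22}$ would therefore be constant. The fixed effects would then be constant, and so would $\sigma_{12}$, because $c_{12x}$ is strictly increasing in it.

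If every short chord from $\psi^0$ were tangent to $\Gamma$ at its other end, the direction of the chord would be locally constant and $\Gamma$ would contain a segment. Hence there are points $\psi\in\Gamma$ arbitrarily close to $\psi^0$ with
$$\mathcal I^{(12)}(\psi)(\psi-\psi^0)\ne0.$$

By the implicit function theorem, with probability tending to one we can choose fits that reproduce the empirical cell frequencies and converge to such a $\psi$ for pair $(1,2)$, and to the truth for the other pairs. All are global maximizers. For $\psi$ close to $\psi^0$, the matrix $A$ has a positive definite limit $A_\psi$, and
$$\tilde\Psi\xrightarrow{p}\Psi^0+A_\psi^{-1}\mathcal I^{(12)}(\psi)(\psi-\psi^0)\ne\Psi^0.$$
The limiting slopes are non-zero, so the weights are bounded in probability. Lemma 2 with $V=\mathbb R^q$ and $P_2=0$ shows that $\hat\Psi$ has the same limit.

Finally, let $\psi$ approach $\psi^0$ through these points sufficiently slowly as $n$ grows. The resulting bivariate maximizers are consistent, yet $n^{1/2}\|\hat\Psi-\Psi^0\|\xrightarrow{p}\infty$.
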